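# Gradient Fine-Tuning of Pre-Trained ReLU Networks Has Sharp Risk Exponent 3/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for fine-tuning a network of fixed size usually assume that the risk is convex or Polyak–Łojasiewicz near the true weights. ReLU networks need not have either property. We determine what local optimization achieves without such assumptions, for realizable noisy rewards. Consider a ReLU network of any width and depth, with inputs from a mixture of positive Lipschitz densities on polytopes. The nonzero critical values of its excess risk are bounded away from zero. Below the lowest of them, we show that every stationary point of the empirical risk on $n$ samples has excess risk $O((\log n/n)^{3/5})$.

The exponent cannot be improved. For every $\varepsilon>0$, we construct a fully connected network with two hidden layers of width two on which gradient flow never gets below $n^{-3/5-\varepsilon}$. This happens from pre-trained weights arbitrarily close to the truth, although the global empirical minimizer attains $O(\log n/n)$. Analytic networks have no such gap: with $p$ parameters, the corresponding stationary points all attain $O(p\log n/n)$. In a contextual bandit with $K$ actions and horizon $T$, the two upper bounds give regret $\widetilde O(K^{5/13}T^{10/13})$ and $\widetilde O((Kp)^{1/3}T^{2/3})$.

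# 1 Introduction

Pre-training is supposed to turn a hard global search into an easy local one. We fit a new last layer on a good representation and then let a gradient method adjust all the weights. Statistical theory, however, mostly describes global minimizers of the empirical risk, and a gradient method only finds a stationary point. Does a good initialization remove this difference?

Terekhov [1] studies fine-tuning in stochastic contextual bandits. His algorithm, Explore Twice then Commit (E2TC), reaches excess risk $\widetilde O(n^{-1/2})$ and regret $\widetilde O((KT)^{4/5})$ without requiring a wide network. The analysis assumes that the risk is convex around the true weights. The thesis points out that a curved set of minimizers rules out local convexity and that every ReLU network is over-parameterized. It proposes the Polyak–Łojasiewicz (PŁ) condition as a replacement.

We drop the condition on the shape of the risk altogether. We only ask that the pre-trained representation, with its best last layer, beats the lowest spurious critical value of the population risk. We prove that this threshold is positive. What happens below it depends on the activation function. The table omits logarithms and constants that depend on the instance.

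| Network | Excess risk | Regret |
|---|---|---|
| Differentiable, locally convex risk [1] | $n^{-1/2}$ | $(KT)^{4/5}$ |
| ReLU (Theorems 4.1 and 5.1) | $n^{-3/5}$, with sharp exponent | $K^{5/13}T^{10/13}$ |
| Analytic (Theorem 4.1) | $p/n$ | $(Kp)^{1/3}T^{2/3}$ |

The exponent $3/5$ has a simple explanation. The error of a ReLU network can be a narrow tent of width and height $\ell$, with risk about $\ell^3$. The derivative of the tent with respect to its position has size one on a set of mass $\ell$. The empirical gradient in that direction therefore has noise $\sqrt{\ell/n}$. If the network can shrink the tent only by moving it a long way, progress stops when $\ell^3\approx\sqrt{\ell/n}$, that is, at risk $n^{-3/5}$. We show that this obstruction occurs in an ordinary network, and that no architecture produces a worse one.

Chapter 2 sets up the problem and the algorithm. Chapter 3 constructs the descent directions that replace convexity. Chapter 4 proves the upper bounds, and Chapter 5 the lower bound. Chapter 6 concludes, and the appendix states the external results we use.

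## 1.1 Related Work

Neural bandit algorithms based on the tangent kernel [2, 3] need a width that grows with the horizon. For a fixed network, regret $\widetilde O(\sqrt T)$ is available given an oracle for global regression [4, 5]. We follow [1] in using only local optimization. Fitting the last layer before fine-tuning is also advocated in [6].

Statistical guarantees for all stationary points are known under restricted strong convexity [7], nondegenerate Hessians [8], or gradient domination [9]. The closest such result for networks is by Taheri, Xie and Lederer [10]. They obtain rates near $n^{-1/2}$ for regularized shallow linear networks, and for stationary points of shallow ReLU networks whose first layer nearly matches the target's. The fast rates in [11] concern global minimizers under quadratic growth. Our upper bound allows any depth and any degeneracy of the true weights.

At the population level, Jentzen and Riekert [12] show that the risk of a deep ReLU network is semialgebraic for piecewise polynomial densities. They deduce a Kurdyka–Łojasiewicz inequality, which anticipates the positivity of our threshold for those densities. Local convergence of shallow over-parameterized networks with Gaussian inputs is proved in [13], and failures of convexity and PŁ appear in [14]. The new ingredient here is a descent direction whose sampling noise is controlled sharply. It is known that sampling creates spurious minima [15] and that randomly initialized ReLU training can be inconsistent [16]. Our lower bound quantifies a loss that survives an arbitrarily good initialization.

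Several tools are borrowed. Differentiating along a curve of supposed counterexamples is a classical argument in singularity theory [17]. The resulting alignment between the residual and the Jacobian resembles a condition used in [18] for deterministic optimization. Watanabe [19] derives $1/n$ asymptotics for global and Bayesian estimators in singular analytic models, and our analytic bound is a counterpart for stationary points. Encoding polynomial equations by data points is an idea from hardness proofs such as [20].

# 2 Bandits and local optimization

## 2.1 Problem Formulation

In each of $T$ rounds, the learner sees features $X^{(1)},\dots,X^{(K)}$ of $K$ actions, selects one, and observes its reward. Regret is the expected total shortfall relative to the best action in each round. Rewards are modeled by
$$f_\omega(x)=\mathbf w^\top\varphi_\theta(x),\qquad \omega=(\mathbf w,\theta)\in\Omega=\mathcal B_{\mathbf w}\times\mathcal B_\theta\subset\mathbb R^p,$$
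where both factors are closed balls. As in [1], the learner receives pre-trained weights $\theta_0\in\mathcal B_\theta$ and no estimate of $\mathbf w$.

**Assumption 1 (Stochastic realizable rewards).** Contexts are i.i.d., and every action has the same marginal distribution $\mathcal D$ on a compact subset $\mathcal X$ of a Euclidean space. An action with features $X$ has reward $r=f_{\omega^*}(X)+\eta$, where $\omega^*\in\Omega$. The noise is i.i.d., bounded, centered and independent of the contexts.

Let $B$ bound $|r|$ and all $|f_\omega|$. We treat two classes of networks separately. Write $\sigma(z)=\max\{z,0\}$.

**Assumption 2 (ReLU case).** The map $\varphi_\theta$ is computed by a finite acyclic network. Each unit applies $\sigma$ to an affine function of the inputs and of earlier units. Each weight or bias is a constant or a coordinate of $\theta$. The distribution $\mathcal D$ is a finite mixture of positive Lipschitz densities on compact convex polytopes.

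Each density is taken with respect to volume in the dimension of its own polytope, and dimension zero gives an atom. This covers truncated Gaussians, categorical features and block encodings of actions. Shared and frozen weights are allowed.

**Assumption 3 (Analytic case).** The map $(\omega,x)\mapsto f_\omega(x)$ is real-analytic near $\Omega\times\mathcal X$.

Here $\mathcal D$ is arbitrary. Examples include networks with GELU, tanh or softplus activations.

Given i.i.d. samples $(X_i,r_i)_{i\le n}$ with $X_i\sim\mathcal D$, write $\widehat{\mathbb E}$ for the empirical mean. Define
$$F_\omega=f_\omega-f_{\omega^*},\qquad L(\omega)=\mathbb E F_\omega(X)^2,\qquad \widehat R(\omega)=\widehat{\mathbb E}(f_\omega(X)-r)^2,\qquad \kappa=\frac{\log n}{n}.$$
Constants $c,C>0$ may change from line to line. They may depend on the network, $\Omega$, $\omega^*$ and the data distribution, but not on $n$, $K$ or $T$.

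## 2.2 Stationary points

Let $\partial f_\omega(x)$ be the convex hull of the gradients that backpropagation can return, when each ReLU at its kink may use any slope in $[0,1]$. This set-valued map has a compact graph over $\Omega\times\mathcal X$. It is semialgebraic in the ReLU case, and it is the usual gradient in the analytic case. Set
$$\partial\widehat R(\omega)=\frac2n\sum_{i=1}^n(f_\omega(X_i)-r_i)\,\partial f_\omega(X_i).$$
Let $T_\Omega(\omega)$ and $N_\Omega(\omega)$ be the tangent and normal cones of $\Omega$. We call $\omega$ *near-stationary* if
$$\operatorname{dist}\big(0,\partial\widehat R(\omega)+N_\Omega(\omega)\big)\le 1/n.$$
All local minima and Clarke stationary points qualify [21].

We test stationarity with the functions
$$h_{\omega,u}(x,r)=\max_{g\in\partial f_\omega(x)}(f_\omega(x)-r)\,g^\top u.$$
Normal and tangent vectors have nonpositive inner products. Hence a near-stationary point satisfies
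$$\widehat{\mathbb E}h_{\omega,u}\ge-\frac{\|u\|}{2n}\qquad\text{for all }u\in T_\Omega(\omega).\tag{2.1}$$

Similarly, we call $\omega$ *critical* if $\mathbb Eh_{\omega,u}\ge0$ for all $u\in T_\Omega(\omega)$. When the kinks carry no probability mass, this is the usual first-order condition for $L$. The two quantities that govern fine-tuning are
$$L_c=\inf\{L(\omega):\omega\text{ is critical},\ L(\omega)>0\},\qquad L_0=\min_{\mathbf w\in\mathcal B_{\mathbf w}}L(\mathbf w,\theta_0),$$
with $\inf\emptyset=\infty$. The quantity $L_0$ is at most the misspecification $\epsilon_0^2=L(\mathbf w^*,\theta_0)$ of [1]. We will require $L_0<L_c$, with no condition on $\|\theta_0-\theta^*\|$.

## 2.3 Algorithm

We keep the stages of E2TC, but use one sample for both training stages and train to stationarity.

**Algorithm 1.**

1. Play $n$ uniformly random actions and record the features and rewards.
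2. Compute $\mathbf w_0\in\arg\min_{\mathbf w\in\mathcal B_{\mathbf w}}\widehat R(\mathbf w,\theta_0)$.
3. Find any near-stationary $\widehat\omega$ with $\widehat R(\widehat\omega)\le\widehat R(\mathbf w_0,\theta_0)$.
4. In the remaining rounds, play the action that maximizes $f_{\widehat\omega}$.

Step 3 can be carried out by *gradient flow*, meaning an absolutely continuous solution of
$$\dot\omega\in-\partial\widehat R(\omega)-N_\Omega(\omega).$$
Solutions exist [22]. At almost every time, $\dot\omega$ is orthogonal to the normal cone, so Lemma A.3 gives $\frac{d}{d\tau}\widehat R=-\|\dot\omega\|^2$. The empirical risk therefore never increases, and the flow reaches a near-stationary point in time $O(n^2)$. For analytic networks, $O(n^2)$ steps of projected gradient descent also suffice, by the usual descent inequality.

## 2.4 From risk to regret

The following is the reduction of [1, Theorem 2.1], with $K$ improved to $\sqrt K$.

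**Lemma 2.1.** If $L(\widehat\omega)\le\varepsilon$ with probability at least $1-1/n$, the regret of Algorithm 1 is at most $2B(n+T/n)+2T\sqrt{K\varepsilon}$.

*Proof.* Every round costs at most $2B$, which accounts for exploration and for the failure event. Given $\widehat\omega$, a greedy round costs at most
$$2\,\mathbb E\max_a|F_{\widehat\omega}(X^{(a)})|\le2\Big(\sum_a\mathbb EF_{\widehat\omega}(X^{(a)})^2\Big)^{1/2}=2\sqrt{KL(\widehat\omega)}.\qquad\square$$

# 3 Descent directions without convexity

For a convex risk, moving straight toward $\omega^*$ decreases $L$ at a rate proportional to $L$. In this chapter we find a substitute for that direction at every point of small risk. We also bound how much it changes the predictions, since this determines its sampling noise.

## 3.1 A general lemma

A homogeneous function is proportional to its radial derivative. The next lemma gives an approximate version of this identity for semialgebraic maps.

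**Lemma 3.1 (Approximate Euler identity).** Let $S\subset\mathbb R^p$ be a bounded semialgebraic $C^1$ manifold. Let $Q,v,A_1,\dots,A_J$ be bounded semialgebraic $C^1$ maps from $S$ to Euclidean spaces. For every $\delta>0$ there is $s>0$ such that each $\omega\in S$ with $0<\|Q(\omega)\|\le s$ has a tangent vector $u$ satisfying
$$\|DQ\,u+Q\|\le\delta\|Q\|,\qquad\|u\|+\|Dv\,u\|\le\delta,\qquad\|DA_j\,u\|\le\|A_j\|/s\quad(j\le J).\tag{3.1}$$

*Proof.* Otherwise, for some $\delta$, every $s>0$ has a counterexample $\omega$. The set of such pairs $(s,\omega)$ is semialgebraic. By Lemma A.1, we can choose counterexamples $\gamma(s)$ depending semialgebraically on $s$.

Each of $\gamma$, $Q\circ\gamma$, $v\circ\gamma$ and $A_j\circ\gamma$ has a convergent Puiseux expansion at $0$ with nonnegative exponents. Any such series $H$ satisfies $sH'(s)\to0$. If $H$ is nonzero and has leading exponent $k_H$, then also
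$$sH'(s)=k_HH(s)+o(\|H(s)\|).$$
The leading exponent $k$ of $Q\circ\gamma$ is positive, because $0<\|Q(\gamma(s))\|\le s$.

Take $u=-s\gamma'(s)/k$. As $s\to0$, we get $DQ\,u=-Q+o(\|Q\|)$, $u\to0$, $Dv\,u\to0$ and $\|DA_j\,u\|=O(\|A_j\|)$. Thus (3.1) holds at $\gamma(s)$ for small $s$, a contradiction. $\square$

## 3.2 ReLU networks

Under Assumption 2, the risk need not be differentiable or semialgebraic. We therefore apply Lemma 3.1 to the geometry of the linear regions.

**Lemma 3.2 (A descent direction with little noise).** Under Assumptions 1 and 2, there are $L_1,C>0$ with the following property. Whenever $0<L(\omega)\le L_1$, some $u\in T_\Omega(\omega)$ with $\|u\|\le1$ satisfies
$$\mathbb Eh_{\omega,u}\le-\tfrac12L(\omega),\qquad\mathbb E|h_{\omega,u}|\le CL(\omega)^{1/3}.\tag{3.2}$$

The power $1/3$ is the ratio between the exponents of the mass $\ell$ and the risk $\ell^3$ of a tent.

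*Proof.* **Step 1: a moving triangulation.** Fixing the on/off states of earlier units makes a pre-activation affine in $x$, with coefficients polynomial in $\omega$. List the finitely many affine functions that arise in this way, for both $f_\omega$ and $f_{\omega^*}$.

Cut each polytope of the mixture along their zero sets, and triangulate the pieces. This tiles it by simplices of its own dimension, whose number is bounded uniformly in $\omega$. In the relative interior of each simplex, every listed function has a constant sign in $\{-,0,+\}$.

The statement that given vertices form such a tiling is a first-order formula over the reals. By Lemma A.1, we can partition $\Omega$ into finitely many semialgebraic $C^1$ manifolds $S$ and choose the tilings so that, on each $S$:

- the number of simplices and all the signs are constant;
- the list $v(\omega)$ of all vertices is a semialgebraic $C^1$ map.

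It suffices to prove the lemma on one such $S$.

Consider a simplex $\Delta$ with vertices $v_0,\dots,v_q$. In fixed coordinates on the affine hull of its polytope, $F_\omega$ is an affine function on $\Delta$. Its coefficient vector $A_\Delta$, including the constant term, is polynomial in $\omega\in S$. Let $\rho$ be the density of this mixture component times its weight, and put
$$Q_\Delta=\sqrt{\operatorname{vol}\Delta}\,\big(F_\omega(v_0),\dots,F_\omega(v_q)\big),\qquad M_\Delta=\mathbb E_\pi\Big[\pi\pi^\top\rho\Big(\sum_i\pi_iv_i\Big)\Big],$$
where $\pi$ is uniform on the standard simplex. A point has volume one.

Concatenate the vectors $Q_\Delta$ into $Q$, and let $M$ be block diagonal with blocks $M_\Delta$. Barycentric integration gives
$$L=Q^\top MQ.$$
The map $Q$ is bounded, semialgebraic and $C^1$ on $S$. The matrix $M$ is a Lipschitz function of $v$, and its eigenvalues lie in $[c,C]$. In particular, $L\asymp\|Q\|^2$.

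**Step 2: descent.** Apply Lemma 3.1 to $Q$, $v$ and the maps $A_\Delta$, with $\delta\le1$ to be fixed shortly. For small positive $L(\omega)$, we obtain a vector $u$. Choose a $C^1$ curve $\gamma$ in $S$ with $\gamma(0)=\omega$ and $\gamma'(0)=u$. Since $S\subset\Omega$, we have $u\in T_\Omega(\omega)$. As $\tau\downarrow0$,
$$L(\gamma(\tau))-L(\omega)\le2\tau\,Q^\top M\,DQ\,u+C\tau\|Dv\,u\|\|Q\|^2+o(\tau)\le-(2-C\delta)\tau L(\omega)+o(\tau).$$
Here $C$ does not depend on $\delta$. Fix $\delta$ so that $C\delta\le1$.

Almost every input $x$ lies in the relative interior of a simplex $\Delta$ of its mixture component. It stays there for small $|\tau|$. Each pre-activation at $x$ is then either nonzero or identically zero along the curve. In the second case its derivative is zero, so the slope assigned to that kink has no effect. Induction over the units gives, for *every* $g\in\partial f_\omega(x)$,
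$$g^\top u=\dot F(x):=\frac d{d\tau}F_{\gamma(\tau)}(x)\Big|_{\tau=0}.$$
Hence $h_{\omega,u}=(F_\omega-\eta)\dot F$ almost surely. By dominated convergence,
$$\mathbb Eh_{\omega,u}=\mathbb E[F_\omega\dot F]=\tfrac12\tfrac d{d\tau}L(\gamma(\tau))\big|_{\tau=0}\le-\tfrac12L(\omega).$$

**Step 3: noise.** On $\Delta$, the affine function $\dot F$ has coefficients $DA_\Delta\,u$. The last inequality in (3.1) therefore gives
$$\mathbb E|h_{\omega,u}|\le C\sum_\Delta\|A_\Delta\|\operatorname{vol}\Delta.\tag{3.3}$$

On a fixed polytope, an affine function with coefficients $A\ne0$ has absolute value at most $y\|A\|$ on a set of volume at most $C'y$. Indeed, if the constant term dominates, this set is empty for small $y$. Otherwise it lies in a slab of width $O(y)$.

Take $y=\operatorname{vol}\Delta/(2C')$. Then $|F_\omega|\ge y\|A_\Delta\|$ on at least half of $\Delta$, so
$$\|A_\Delta\|^2(\operatorname{vol}\Delta)^3\le CL(\omega).$$
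Since $A_\Delta$ is bounded,
$$\|A_\Delta\|\operatorname{vol}\Delta=\|A_\Delta\|^{1/3}\big(\|A_\Delta\|^2(\operatorname{vol}\Delta)^3\big)^{1/3}\le CL(\omega)^{1/3}.$$
Substituting into (3.3) completes the proof. $\square$

## 3.3 Analytic networks

For an analytic network, the change in predictions can be made comparable to the error itself.

**Lemma 3.3.** Let Assumptions 1 and 3 hold, and let $\delta>0$. There is $L_1>0$ such that, whenever $0<L(\omega)\le L_1$, some $u\in T_\Omega(\omega)$ with $\|u\|\le\delta$ satisfies
$$\|\nabla f_\omega^\top u+F_\omega\|_{L^2(\mathcal D)}\le\tfrac12\sqrt{L(\omega)}.\tag{3.4}$$
In particular, $\mathbb Eh_{\omega,u}\le-L(\omega)/2$ and $\mathbb Eh_{\omega,u}^2\le9B^2L(\omega)$.

*Proof.* By compactness, the local power series of $f_\omega(x)$ in $\omega$ converge uniformly in $x$. Thus $\omega\mapsto F_\omega$ is analytic as a map into $L^2(\mathcal D)$, and the square of each side of (3.4) is analytic in $(\omega,u)$.

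If the lemma fails, the subanalytic version of Lemma A.1 gives a Puiseux curve $\gamma(s)\in\Omega$ of counterexamples with $0<L(\gamma(s))\le s$. Then $F_{\gamma(s)}$ is a convergent Puiseux series in $L^2(\mathcal D)$ with a leading exponent $k>0$. The vector $u=-s\gamma'(s)/k$ lies in $T_\Omega(\gamma(s))$ and tends to zero. It satisfies $\nabla f^\top u=-F+o(\|F\|)$, a contradiction.

The final two bounds follow from Cauchy–Schwarz and $|f_\omega-r|\le2B$. $\square$

# 4 Analysis of the algorithm

We now compare the decrease of the population risk along these directions with the sampling error. This bounds all low-risk stationary points at once, whichever optimizer finds them.

## 4.1 Main result

**Theorem 4.1 (Risk of stationary points).** Let Assumption 1 hold, together with Assumption 2 or 3. Then $L_c>0$. Fix $\overline L<L_c$. For all sufficiently large $n$, with probability at least $1-1/n$, every near-stationary $\omega$ with $L(\omega)\le\overline L$ satisfies
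$$L(\omega)\le\begin{cases}C\,(\log n/n)^{3/5}&\text{in the ReLU case},\\[2pt] C_{\rm abs}\,B^2p\log n/n&\text{in the analytic case},\end{cases}$$
where $C_{\rm abs}$ is an absolute constant. If $L_0<L_c$, then for all sufficiently large $n$ the output of Algorithm 1 satisfies the same bound with the same probability.

Some restriction like $L_0<L_c$ is needed, since descent can end at a spurious minimum of the population risk. The theorem says that, below this level, sampling creates no obstacle above the stated rate. The constant $C$ and the required sample size depend on the instance, and our proof does not make them explicit.

*Proof.* Take $L_1$ from Lemma 3.2 or 3.3. In the analytic case, choose $\delta\le1$ so small that $|\nabla f_\omega(x)^\top u|\le B$ whenever $\|u\|\le\delta$. The lemmas exclude critical points with $0<L\le L_1$. Hence $L_c\ge L_1>0$.

**Small risk, ReLU case.** The functions $h_{\omega,u}$ with $\omega\in\Omega$ and $\|u\|\le1$ form a bounded semialgebraic family, so Lemma A.2 applies. Let $\omega$ be near-stationary with $0<L\le L_1$. By (2.1) and (3.2),
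$$\frac L2\le\frac1{2n}+|\widehat{\mathbb E}h_{\omega,u}-\mathbb Eh_{\omega,u}|\le C\big(\kappa^{1/2}L^{1/6}+\kappa\big).$$
Thus $L^{5/6}\le C\kappa^{1/2}$ or $L\le C\kappa$. Either way, $L\le C\kappa^{3/5}$.

**Small risk, analytic case.** For $\|u\|\le\delta$, the function $h_{\omega,u}$ is bounded by $2B^2$ and is uniformly Lipschitz in $(\omega,u)$. For large $n$, these pairs have an $n^{-2}$-net of size at most $n^{5p}$. Apply Bernstein's inequality on the net. With probability at least $1-n^{-2}$, all pairs satisfy
$$|\widehat{\mathbb E}h_{\omega,u}-\mathbb Eh_{\omega,u}|\le C_{\rm abs}\Big(\sqrt{p\kappa\,\mathbb Eh_{\omega,u}^2}+B^2p\kappa\Big).$$
The discretization error $O(n^{-2})$ and the tolerance in (2.1) are eventually smaller than $B^2p\kappa$. Lemma 3.3 now gives $L\le C_{\rm abs}(B\sqrt{p\kappa L}+B^2p\kappa)$, which implies the claimed bound.

**Intermediate risk.** The set $\mathcal K=\{\omega\in\Omega:L_1\le L\le\overline L\}$ is compact and contains no critical point. Fix $\omega\in\mathcal K$. Some tangent vector $u$ has $\mathbb Eh_{\omega,u}<0$. By continuity and positive homogeneity in $u$, we may take $u=\omega'-\omega$ with $\omega'\in\Omega$. Define
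$$H_\varrho=\max\{h_{\tilde\omega,\,\omega'-\tilde\omega}:\tilde\omega\in\Omega,\ \|\tilde\omega-\omega\|\le\varrho\}.$$
Since $\partial f$ has a compact graph, $H_\varrho$ decreases pointwise to $h_{\omega,u}$ as $\varrho\downarrow0$. Hence $\mathbb EH_\varrho<0$ for some $\varrho>0$.

Finitely many of these balls cover $\mathcal K$. By Hoeffding's inequality, all the corresponding empirical means are below $-c$ with probability $1-Ce^{-cn}$. For large $n$, this violates (2.1) at every point of $\mathcal K$.

**The algorithm.** Choose $\overline L\in(L_0,L_c)$. The loss is uniformly Lipschitz in $\omega$. Hoeffding's inequality on a fixed net gives, with probability $1-Ce^{-cn}$,
$$\sup_\Omega|\widehat R-L-\mathbb E\eta^2|\le(\overline L-L_0)/2.$$
Since $\widehat R(\widehat\omega)\le\min_{\mathbf w}\widehat R(\mathbf w,\theta_0)$, we get $L(\widehat\omega)\le\overline L$. For large $n$, all failure probabilities sum to at most $1/n$. $\square$

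## 4.2 Tuning the exploration

**Corollary 4.2 (Regret).** Suppose the assumptions of Theorem 4.1 hold and $L_0<L_c$.

1. In the ReLU case, $n=\lceil(KT^2)^{5/13}\rceil$ gives regret $\widetilde O(K^{5/13}T^{10/13})$.
2. In the analytic case, $n=\lceil(KpT^2)^{1/3}\rceil$ gives regret $\widetilde O((Kp)^{1/3}T^{2/3})$.

*Proof.* Substitute Theorem 4.1 into Lemma 2.1, and note that $T/n\le n$. If $n>T$, the algorithm explores throughout and has regret at most $2BT\le2Bn$. $\square$

# 5 A matching lower bound for gradient flow

A global minimizer of $\widehat R$ has expected excess risk $O(\log n/n)$, also for ReLU networks [23, Chapter 11]. This chapter shows that gradient flow can fall polynomially short of it.

**Theorem 5.1 (Sharpness of the exponent).** For every integer $m\ge3$, there is an instance satisfying Assumptions 1 and 2 with
$$f_\omega(x)=\mathbf w^\top\sigma(V\sigma(Ux)),\qquad U\in\mathbb R^{2\times(2m+2)},\quad V\in\mathbb R^{2\times2},\quad\mathbf w\in\mathbb R^2,$$
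and all weights trainable, for which the following holds. There are $c>0$ and an open set $\Theta_0$ with $\theta^*$ in its closure. For each $\theta_0\in\Theta_0$, with probability tending to one, every gradient flow started at $(\mathbf w_0,\theta_0)$ satisfies
$$L(\omega(\tau))\ge c\,n^{-3m/(5m-2)}\qquad\text{for all }\tau\ge0.$$

The exponent tends to $3/5$ as $m\to\infty$. The flow visits near-stationary points, and $L_0<L_c$ for $\theta_0$ close enough to $\theta^*$. So no exponent larger than $3/5$ is valid in the ReLU case of Theorem 4.1.

The construction uses atoms of the input distribution to confine the weights to a narrow valley. Along this valley, the error is a tent of size $t^m$ at position $t$.

## 5.1 The instance

Denote the standard basis of the input space by $e_1,e_2,y_1,\dots,y_m,z_1,\dots,z_m$. The true weights, taken in the interior of $\Omega$, are
$$U^*=\begin{pmatrix}e_1^\top\\e_2^\top\end{pmatrix},\qquad V^*=\begin{pmatrix}1&-2\\-2&1\end{pmatrix},\qquad\mathbf w^*=(1,1).$$
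The noise is uniform on $\{-1,1\}$.

Multiplying the incoming weights of a hidden unit by a positive number, and dividing its outgoing weights by it, preserves $f_\omega$. Near $\omega^*$, a unique such rescaling of the four units makes $\mathbf w=(1,1)$ and the first row of $V$ equal to $(1,-2)$. This gives the normal form
$$f_\omega(x)=\sigma\big(\sigma(a^\top x)-2\sigma(b^\top x)\big)+\sigma\big((t-2)\sigma(a^\top x)+\lambda\sigma(b^\top x)\big).\tag{5.1}$$
The map $\omega\mapsto(a,b,\lambda,t)$ is a smooth submersion and is invariant under rescaling. It sends $\omega^*$ to $(e_1,e_2,1,0)$.

With probability $1/2$, the input is uniform on the following $4m+5$ atoms. At each atom, all pre-activations are nonzero at $\omega^*$. The last column is therefore valid in a neighborhood of $\omega^*$.

| Group | Atoms | $f_\omega(x)$ |
|---|---|---|
| 1 | $e_1-e_2$; $\ 2e_1-e_2$; $\ e_1-e_2+z_l$ for $l\le m$ | $a^\top x$ |
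| 2 | $e_2-e_1$; $\ 2e_2-e_1$; $\ e_2-e_1+y_l$ for $l\le m$ | $\lambda b^\top x$ |
| 3 | $3e_1+e_2$; $\ 3e_1+e_2+y_l+z_l$ for $l\le m$ | $(a-2b)^\top x$ |
| 4 | $x_0=e_1+3e_2-2z_1$; $\ x_0+y_l+4z_l-2z_{l+1}$ for $l<m$ | $((t-2)a+\lambda b)^\top x$ |

Otherwise, the input is
$$x(s)=s(e_1+e_2)-y_1-2z_1+2z_m,\qquad s\sim\mathrm{Unif}[0,1].$$
The true network vanishes on this segment.

Let $\xi(\omega)\in\mathbb R^{4m+5}$ list the errors $F_\omega$ at the atoms. Let $I(\omega)\in\mathbb R^4$ list, for each hidden unit, the squared norm of its incoming weights minus that of its outgoing weights.

**Lemma 5.2 (The valley).** Near $\omega^*$, the map $(\xi,t,I)$ is a smooth coordinate system, and gradient flow conserves $I$. Moreover, $\xi=0$ exactly when
$$\lambda=1,\qquad a=e_1+\sum_{l=1}^mt^ly_l,\qquad b=e_2+\frac12\sum_{l=1}^mt^lz_l.\tag{5.2}$$

*Proof.* We solve $\xi=0$ one group at a time.

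1. Group 1 gives $a^\top e_1=1$ and $a^\top e_2=a^\top z_l=0$.
2. Group 2 gives $\lambda b^\top e_2=1$ and $b^\top e_1=b^\top y_l=0$.
3. Group 3 gives $b^\top e_2=1$, hence $\lambda=1$, and $a^\top y_l=2b^\top z_l=:q_l$.
4. Group 4 gives $q_1=t$ and $(t-2)q_l+2q_l-q_{l+1}=0$.

Thus $q_l=t^l$, which proves (5.2). Apply the same elimination to the equations linearized at $\omega^*$, holding $t=0$. It leaves only the zero solution. The square Jacobian of $\xi$ in $(a,b,\lambda)$ is therefore invertible, and $(\xi,t)$ is a submersion.

The gradient of $I_j$ is twice the velocity of rescaling unit $j$. These four velocities are independent at $\omega^*$, as their $U$ and $\mathbf w$ components show. They are orthogonal to the gradients of the invariant functions $\xi$ and $t$. Since $p=4m+10$, the differential of $(\xi,t,I)$ is invertible.

Finally, $z\sigma'(z)=\sigma(z)$ for every choice of $\sigma'(0)$. This makes every backpropagated gradient orthogonal to $\nabla I_j$, which gives the conservation law of [24]. $\square$

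Write $\ell=t^m$, for small $t>0$. On the valley $\xi=0$, we have $a^\top x(s)=s-t$ and $b^\top x(s)=s-t+\ell$. The first term of (5.1) vanishes on the segment, and the second is the tent
$$\psi_t(s)=\sigma\big(\min\{\ell+s-t,\ \ell-(1-t)(s-t)\}\big).$$
The risk there is
$$\overline G(t)=\frac12\int_0^1\psi_t^2=\frac{t^{3m}}6\Big(1+\frac1{1-t}\Big).\tag{5.3}$$

## 5.2 Containing the flow near the valley

Let $\widehat\mu_j$ be the empirical mass of atom $j$, and $\overline\eta_j$ its average noise. Let $s_i$ be the positions of the samples on the segment. Up to a term independent of $\omega$,
$$\widehat R(\omega)=\sum_j\widehat\mu_j(\xi_j-\overline\eta_j)^2+G(\omega),\qquad G(\omega)=\frac1n\sum_{i\text{ on segment}}\big(f_\omega(X_i)^2-2\eta_if_\omega(X_i)\big).\tag{5.4}$$
Let $G_0(t)$ be the value of $G$ on the valley. Its mean is $\overline G(t)$.

By Lemma A.2, the following event $\mathcal E_n$ has probability tending to one. For all atoms $j$, intervals $J$ and $k\in\{0,1\}$,
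$$\widehat\mu_j\ge c,\qquad|\overline\eta_j|\le C\sqrt\kappa,\qquad\frac{\#\{i:s_i\in J\}}n\le|J|+C\sqrt\kappa,\qquad\Big|\frac1n\sum_{s_i\in J}\eta_is_i^k\Big|\le C\sqrt\kappa.$$

Set
$$t_n=n^{-1/(5m-2)},\qquad\nu=\Big(\sum_j\widehat\mu_j\xi_j^2\Big)^{1/2}.$$
Since $m\ge3$, we have $2m/(5m-2)<1/2$. Hence $\sqrt\kappa\le\ell^2$ for all $t\ge t_n$, once $n$ is large. Fix a small open ball $\mathcal I$ around $I(\omega^*)$, and define the tube
$$\mathcal T=\{\omega:\ t_n\le t\le t_0,\ \ \nu\le C_1\ell^2,\ \ I\in\mathcal I\}.$$

**Lemma 5.3 (Containment).** There is $C_1\ge2$ such that the following holds for every small enough $t_0$. For large $n$, on $\mathcal E_n$:

1. $L\ge c\ell^3$ on $\mathcal T$.
2. $\widehat R=\mathrm{const}+G_0(t)+O(\ell^4)$ on $\mathcal T$.
3. A flow that starts in $\mathcal T$ with $\nu<C_1\ell^2$ stays in $\mathcal T$ until $t$ reaches $t_n$ or $t_0$.

The constant $c$ and the constant in $O(\ell^4)$ do not depend on $t_0$.

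*Proof.* On $\mathcal T$, the parameters $(a,b,\lambda)$ differ from (5.2) by $O(C_1\ell^2)$. For any fixed $C_1$, a small $t_0$ makes this an arbitrarily small fraction of $\ell$. The two first-layer kinks on the segment thus keep their order and remain at distance $\asymp\ell$.

It follows that $f_\omega(x(s))$ is still a tent of width and height $\asymp\ell$, with constants independent of $C_1$. This proves claim 1.

To the left of the tent, both first-layer units are strictly off. To its right, both second-layer units are strictly off. In these regions, $\partial f_\omega=\{0\}$. On each open side of the tent, the gradient is affine in $s$ with bounded coefficients. At the three breakpoints it is bounded. On $\mathcal E_n$, every backpropagated gradient of $G$ therefore has norm at most
$$C\ell(\ell+\sqrt\kappa)+C\sqrt\kappa\le C\ell^2,\tag{5.5}$$
again with $C$ independent of $C_1$.

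Join $\omega$ to the valley by scaling $\xi$ to zero, keeping $t$ and $I$ fixed. This path lies in $\mathcal T$ and has length $O(C_1\ell^2)$. By (5.5) and Lemma A.3, $G(\omega)-G_0(t)=O(C_1\ell^4)$. The sum over atoms in (5.4) is $O(C_1^2\ell^4)$. This proves claim 2 for any fixed $C_1$.

For claim 3, let $\widehat M=\operatorname{diag}(\widehat\mu_j)$. By (5.4) and (5.5),
$$\dot\omega=-2\,D\xi^\top\widehat M\xi+O(\ell^2).$$
The matrix $D\xi$ has full row rank, uniformly near $\omega^*$. Thus, at almost every time,
$$\nu\dot\nu=\xi^\top\widehat M\,D\xi\,\dot\omega\le-c_0\nu^2+C_0\nu\ell^2,$$
where $c_0,C_0>0$ are independent of $C_1$. Take $C_1=\max\{2,4C_0/c_0\}$.

Wherever $\nu\ge C_1\ell^2/2$, we now have $\dot\nu\le-C_0\ell^2$. Also $|\dot t|=O(\ell^2)$, so the derivative of $C_1\ell^2$ is $O(t^{2m-1}\ell^2)$. For small $t_0$, the quantity $\nu-C_1\ell^2$ decreases throughout this region and cannot reach zero from below. Since $I$ is conserved, claim 3 follows. $\square$

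## 5.3 Barriers created by the noise

The flow can leave the tube only through its ends. We show that the empirical risk blocks both.

**Lemma 5.4 (A barrier near $t_n$).** With probability tending to one, there are $t_n\le t'<t''\le2t_n$ with
$$G_0(t')>G_0(t'')+t_n^{4m-1}.$$

*Proof.* Fix an integer $N$, and consider the levels $t^{(j)}=t_n+4jt_n^m$ for $0\le j<2N$. For large $n$, they lie in $[t_n,2t_n]$. Their tents have size $(1+o(1))t_n^m$ and disjoint supports.

Each $G_0(t^{(j)})$ is an average of $n$ i.i.d. variables
$$Y_j=\mathbf 1_{\rm segment}\big(\psi_{t^{(j)}}^2-2\eta\,\psi_{t^{(j)}}\big).$$
By (5.3), $\operatorname{Var}Y_j=(\frac43+o(1))t_n^{3m}$. For $j\ne k$, disjointness gives $\operatorname{Cov}(Y_j,Y_k)=O(t_n^{6m})$. Our choice of $t_n$ gives
$$\sqrt{t_n^{3m}/n}=t_n^{4m-1},\qquad\frac{|Y_j|}{n\,t_n^{4m-1}}=O(t_n^{2m-1})\to0.$$
By the Lindeberg central limit theorem, the variables
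$$\frac{G_0(t^{(j)})-\overline G(t^{(j)})}{t_n^{4m-1}}$$
converge jointly to independent centered Gaussians of variance $4/3$.

Since $\overline G'(t)=O(t^{3m-1})$, consecutive means differ by at most $Ct_n^{4m-1}$, with $C$ independent of $N$. A pair $(t^{(2j)},t^{(2j+1)})$ thus has the required property whenever the first normalized variable exceeds the second by more than $C+1$. In the limit, these $N$ events are independent, each with a probability $q>0$ that does not depend on $N$.

The probability in the lemma therefore has lower limit at least $1-(1-q)^N$. Let $N\to\infty$. $\square$

*Proof of Theorem 5.1.* We first trap every flow that starts in
$$\mathcal U=\{\omega:\ 0<t<t_0/2,\ \ \|\xi\|<t^{2m},\ \ I\in\mathcal I\}$$
with $t>2t_n$. Such a point lies in $\mathcal T$ and has $\nu<C_1\ell^2$.

By (5.3) and the law of large numbers, $G_0(t_0)-G_0(t_0/2)\ge t_0^{3m}/4$ with probability tending to one. For small $t_0$, this exceeds the error $O(t_0^{4m})$ in Lemma 5.3. Every point of the tube at level $t_0$ then has larger empirical risk than every point at level $t_0/2$. A flow would have to visit $t_0/2$ before $t_0$, and $\widehat R$ never increases. So it cannot exit at $t_0$.

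Likewise, the difference $t_n^{4m-1}$ in Lemma 5.4 eventually exceeds the error $O(t_n^{4m})$. A flow would have to visit $t''$ before $t'$, so it cannot exit at $t_n$. By Lemma 5.3, it stays in $\mathcal T$ forever, and
$$L(\omega(\tau))\ge ct_n^{3m}=cn^{-3m/(5m-2)}.$$

It remains to place the initialization in $\mathcal U$. At $\theta^*$, the atoms $e_1-e_2$ and $e_2-e_1$ have features $(1,0)$ and $(0,1)$. Hence $L(\cdot,\theta)$ is uniformly strongly convex for $\theta$ near $\theta^*$. Its minimizer $\mathbf w(\theta)$ is continuous in $\theta$. By the law of large numbers, the least-squares fit $\mathbf w_0$ converges to $\mathbf w(\theta_0)$ in probability.

Let $\Theta_0$ be the open set of $\theta$ near $\theta^*$ with $(\mathbf w(\theta),\theta)\in\mathcal U$. For $\theta_0\in\Theta_0$, the initialization lies in $\mathcal U$ and has $t>2t_n$ with probability tending to one.

Finally, let $((1,1),\theta_t)$ be the valley point (5.2) in normal form. There $\nabla_{\mathbf w}L=(0,\int\psi_t^2)=O(t^{3m})$, so $\mathbf w(\theta_t)=(1,1)+O(t^{3m})$. Refitting the last layer thus changes the coordinates $(\xi,t,I)$ by $O(t^{3m})$. Therefore $\theta_t\in\Theta_0$ for all small $t>0$, and $\theta_t\to\theta^*$ as $t\to0$. $\square$

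# 6 Conclusion

Good pre-training makes local optimization succeed at a polynomial rate without convexity or a PŁ inequality. For analytic networks, this is the parametric rate up to a logarithm. For ReLU networks, the worst-case exponent is exactly $3/5$, and two hidden layers of width two suffice to approach it. A warm start therefore does not always close the gap between gradient training and global empirical risk minimization.

These results concern a fixed network and a growing sample. Unlike E2TC, Algorithm 1 makes many passes over its data, and we give no bound on the number of discrete steps in the ReLU case. The lower bound concerns the risk of gradient flow. It does not show that the regret exponent $10/13$ is optimal.

We leave open whether one hidden layer can exhibit the slow rate, and whether a practical modification of gradient training restores the parametric rate for all ReLU networks.

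# Appendix: External results

**Lemma A.1 (Tame geometry [25, 26]).** Sets defined by first-order formulas from semialgebraic sets are semialgebraic. Moreover:

1. A semialgebraic family of nonempty sets has a semialgebraic selection.
2. The common domain of finitely many semialgebraic maps has a finite partition into semialgebraic $C^1$ manifolds on which the maps are $C^1$. It can be chosen to refine any given finite semialgebraic partition.
3. A bounded semialgebraic function of $s\in(0,1)$ equals, near $0$, a convergent power series in $s^{1/k}$ for some positive integer $k$.
4. A semialgebraic family of sets has finite VC dimension.

The same statements hold for globally subanalytic sets and maps. These include all semialgebraic ones and the restrictions of analytic functions to compact semialgebraic sets.

**Lemma A.2 (Relative deviations, from [27, Theorem 5.1]).** For a class of sets with finite VC dimension, there is $C$ such that for $n\ge2$, with probability at least $1-n^{-2}$, every set $A$ in the class satisfies
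$$|\widehat{\mathbb P}(A)-\mathbb P(A)|\le C\big(\sqrt{\kappa\,\mathbb P(A)}+\kappa\big).$$
Consequently, for a semialgebraic family of functions that is uniformly bounded on the support of the data, with the same probability every member $h$ satisfies
$$|\widehat{\mathbb E}h-\mathbb Eh|\le C\big(\sqrt{\kappa\,\mathbb E|h|}+\kappa\big).$$

*Proof of the consequence.* Suppose $|h|\le H$. Apply the first statement to the sets $\{h>y\}$ and $\{h<-y\}$, which have finite VC dimension by Lemma A.1. Integrate over $y\in[0,H]$, and use $\int_0^H\sqrt{\mathbb P(|h|>y)}\,dy\le\sqrt{H\,\mathbb E|h|}$. $\square$

**Lemma A.3 (Chain rule for backpropagation [21]).** Fix an input $x$ and an absolutely continuous curve $\omega(\tau)$. For almost every $\tau$, we have $\frac d{d\tau}f_{\omega(\tau)}(x)=g^\top\dot\omega(\tau)$ for all $g\in\partial f_{\omega(\tau)}(x)$.
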